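# THE SURFACE TENSIONS FOR WHICH THE LOCAL CONVEX RELAXATION OF MULTIPHASE PROBLEMS IS EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider partitions of a domain of $\mathbb R^N$, $N\ge2$, into finitely many phases whose surface tensions form a metric $d$. We prove that the local convex relaxation of the interfacial energy is exact for all Dirichlet problems if and only if $d$ is orientable modular in the sense of Karzanov. In that case exactness also holds for the perimeter associated with any norm, for mixed boundary conditions, and for volume terms which are nonnegative combinations of distances. This direction is deduced from a known discrete theorem. For every other metric we produce a gap with the Euclidean perimeter and no volume term. If $N\ge3$ the domain is the unit ball. If $N=2$ it is the disc when $d$ is not modular, and an annulus otherwise. In particular, three or more phases with strict triangle inequalities always give rise to minimal partitions of the ball which cannot be calibrated.

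**Keywords:** convex relaxation, minimal partitions, paired calibrations, modular metrics

**Mathematics Subject Classification:** 49J45, 49Q20, 90C27

**Contents**

1. Introduction
2. Orientable modular tensions and main results
3. Proof of the relaxation principle
4. Counterexamples
5. Application to multiphase problems and calibrations

Appendix A. Proofs of the technical results

## 1. Introduction

This paper concerns minimal partition problems of the form

$$(\mathcal P)\qquad \inf_{u\in BV(\Omega;X)}\Big\{\int_{S_u}d(u^+,u^-)\,h(\nu_u)+\int_\Gamma d(u,u_0)\,h(\nu_\Omega)+\sum_{j\in X}\int_\Omega\lambda_j\,d(u,j)\Big\}.$$

Here $X$ is a finite set of phases, $d(i,j)$ is the surface tension between $i$ and $j$, $S_u$ is the jump set of $u$, $\Gamma\subset\partial\Omega$, and $\lambda_j\ge0$.

Bouchitté and Phan [4] showed, by an exclusion principle going back to Visintin [19], that such a problem is equivalent to a convex one when the phases are real numbers and $d(s,t)=|s-t|$. Their argument uses the order of the real line. We ask which surface tensions share this property.

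For a general $d$ the natural candidate is the local convex envelope of Chambolle, Cremers and Pock [8]. It is the tightest convexification of integral form. Its dual variables are the paired calibrations of Lawlor and Morgan [16], in the wider sense found in [1]. Its exactness is therefore the question of whether the calibration method certifies every minimizer.

The relaxation is often exact in computations [8], and regular planar networks can be calibrated locally [11]. Particular failures are also known. Besides those discussed in [8], the Steiner tree of the regular pentagon, which separates five phases, has no calibration [3, 7]. A gap for the Mumford–Shah lifting has been obtained in [6]. We know of no earlier classification, and of no earlier three-phase counterexample in a ball with Dirichlet data alone.

We prove (Theorem 2.4) that the relaxation is always exact if and only if two conditions hold:

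- a) any three phases have a median;
- b) the graph of $d$ can be oriented so that opposite edges of every 4-cycle point the same way.

These conditions come from the *minimum 0-extension problem*, which is the analogue of $(\mathcal P)$ on weighted graphs. Karzanov [13, 14] proved that this problem is NP-hard when they fail, and Hirai [12] proved that it is polynomial when they hold. Our proof of sufficiency is a reduction to the linear programming form of Hirai's theorem [9, 18].

Most of the paper is devoted to necessity. A counterexample on a graph can choose its weights and pin its vertices freely. In a Euclidean ball only the boundary values are at our disposal, and different arguments are needed. If a) fails, we prove an exclusion principle which discards all phases but three, and then split a triple junction into a half-integral network. If b) fails, we place a Möbius ladder of phases along a thin ribbon of the sphere. A minimax argument turns exactness into a statement about mixtures of minimizers, which the twist of the ladder contradicts.

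## 2. Orientable modular tensions and main results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain and $\Gamma\subset\partial\Omega$ a Borel set. Integrals over hypersurfaces are taken with respect to $\mathcal H^{N-1}$. We refer to [2] for $BV$ functions. We assume:

- (H1) $X$ is finite and $d$ is a metric on $X$.
- (H2) $h$ is a norm on $\mathbb R^N$, with dual norm $h^\circ$.
- (H3) $u_0:\Gamma\to X$ is Borel and $\lambda\in L^1(\Omega;\mathbb R_+^X)$.

A *partition* is an element of $BV(\Omega;X)$. A *pure Dirichlet problem* is one with $\Gamma=\partial\Omega$, $h$ Euclidean and $\lambda=0$.

Let $\Delta\subset\mathbb R^X$ be the simplex of probability vectors, and identify $i\in X$ with the vertex $\delta_i$. For $p,q\in\mathbb R^X$ put
$$\langle p,q\rangle=\sum_{i,j}d(i,j)\,p_iq_j .$$
For $P=(P_i)\in(\mathbb R^N)^X$ with $\sum_iP_i=0$, set

$$\begin{aligned}\Psi(P)&=\max\Big\{\sum_i\xi_i\cdot P_i:\ h^\circ(\xi_i-\xi_j)\le d(i,j)\ \ \forall i,j\Big\}\\&=\min\Big\{\sum_{i,j}d(i,j)\,h(z_{ij}):\ P=\sum_{i,j}(\delta_i-\delta_j)\otimes z_{ij}\Big\}.\end{aligned}\tag{2.1}$$

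The two expressions agree by finite-dimensional duality. Let $W$ be the Kantorovich distance on $\Delta$ for the cost $d$. Testing the first line with a Kantorovich potential and the second with an optimal plan gives
$$\Psi((p-q)\otimes\nu)=W(p,q)\,h(\nu).\tag{2.2}$$

The local convex relaxation of $(\mathcal P)$ is

$$(\mathcal Q)\qquad\inf_{v\in BV(\Omega;\Delta)}F(v),\qquad F(v)=\int_\Omega\Psi(Dv)+\int_\Gamma\langle v,u_0\rangle\,h(\nu_\Omega)+\int_\Omega\langle v,\lambda\rangle .$$

On partitions, $F$ is the energy in $(\mathcal P)$. Hence $\inf(\mathcal Q)\le\inf(\mathcal P)$.

**Definition 2.1.** A phase $m$ is *between* $i$ and $j$ if $d(i,m)+d(m,j)=d(i,j)$. A *median* of three phases is a phase lying between any two of them. The metric is *modular* if every triple has a median.

Two distinct phases form an *edge* if no third phase is between them. The metric is *orientable* if its edges can be oriented so that, in every 4-cycle $a,b,b',a'$, we have $a\to b$ exactly when $a'\to b'$.

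**Theorem 2.2** (relaxation principle). *If $d$ is orientable and modular, then $\inf(\mathcal P)=\inf(\mathcal Q)$ for all data satisfying (H1)–(H3).*

Let $B$ be the unit ball. A boundary datum is *piecewise constant* if it is locally constant outside a closed $\mathcal H^{N-1}$-null set.

**Theorem 2.3** (gaps). *In each of the following cases there is a piecewise constant $u_0:\partial\Omega\to X$ whose pure Dirichlet problem satisfies $\inf(\mathcal Q)<\min(\mathcal P)$:*

- *(i) $d$ is not modular, $N\ge2$ and $\Omega=B$;*
- *(ii) $d$ is modular and not orientable, $N\ge3$ and $\Omega=B$;*
- *(iii) $d$ is modular and not orientable, $N=2$ and $\Omega$ is a sufficiently thin annulus.*

*In cases (i) and (ii), every solution of $(\mathcal P)$ has trace $u_0$.*

These theorems are proved in Sections 3 and 4. Together they give the classification.

**Theorem 2.4.** *For a finite metric space $(X,d)$ and any fixed $N\ge2$, the following are equivalent:*

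- *(a) $d$ is orientable and modular;*
- *(b) $\inf(\mathcal P)=\inf(\mathcal Q)$ for all domains and all data satisfying (H2)–(H3);*
- *(c) $\inf(\mathcal P)=\inf(\mathcal Q)$ for all pure Dirichlet problems on smooth bounded domains.*

*If $N\ge3$, they are also equivalent to:*

- *(d) $\inf(\mathcal P)=\inf(\mathcal Q)$ for all pure Dirichlet problems on $B$.*

**Remark 2.5.** On $X=\{t_1<\dots<t_k\}\subset\mathbb R$, every convex function is a constant plus a nonnegative combination of the functions $|t-t_j|$. Thus $(\mathcal P)$ contains the multiphase problems of [4, Theorem 2.4 iii)] with an even integrand $h$.

**Remark 2.6.** The gaps cannot be removed by another embedding of the phases or another convex integrand. Let $t_i\in\mathbb R^m$, and let $\Phi$ be convex and positively one-homogeneous, with $\Phi((t_i-t_j)\otimes\nu)=d(i,j)|\nu|$. For $v\in BV(\Omega;\Delta)$ the function $z=\sum_iv_it_i$ ranges in the convex hull of the $t_i$. For a pure Dirichlet problem, (2.1) and convexity give
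$$\int_\Omega\Phi(Dz)+\int_{\partial\Omega}\Phi((t_{u_0}-z)\otimes\nu_\Omega)\le F(v).$$

**Remark 2.7.** For $N=2$, condition (d) implies that $d$ is modular. We do not know whether it implies that $d$ is orientable.

## 3. Proof of the relaxation principle

We use the following discrete result.

**Theorem 3.1** ([12], [9]). *Let $d$ be orientable and modular. Let $I$ be a finite set, and let $c_{\alpha\beta}\ge0$, $\lambda_\alpha\in\mathbb R^X_+$ and $p_\alpha\in\Delta$ for $\alpha,\beta\in I$. Then there are $i_\alpha\in X$ such that*
$$\sum c_{\alpha\beta}\,d(i_\alpha,i_\beta)+\sum\langle i_\alpha,\lambda_\alpha\rangle\ \le\ \sum c_{\alpha\beta}\,W(p_\alpha,p_\beta)+\sum\langle p_\alpha,\lambda_\alpha\rangle .\tag{3.1}$$

This says that the basic linear programming relaxation solves the minimum 0-extension problem. Hirai [12] proved that $d$ and the functions $d(\cdot,j)$ are L-convex. Dvořák and Kolmogorov [9, Theorem 23] proved that this relaxation is exact for L-convex costs.

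The references assume rational data, which is no restriction. Definition 2.1 depends only on betweenness. The metrics with a given betweenness relation form a relatively open rational polyhedral cone, in which rational points are dense. Finally, (3.1) passes to the limit because $X^I$ is finite.

The link with $(\mathcal Q)$ is an approximation result, proved in Appendix A.1.

**Proposition 3.2.** *The infimum in $(\mathcal Q)$ is unchanged if $v$ is restricted to $C^1(\overline\Omega;\Delta)$. It is also unchanged if $v$ is restricted to functions which are constant on the cells of a finite polyhedral partition.*

*Proof of Theorem 2.2.* Let $v=\sum_\alpha p_\alpha\mathbf 1_{\Omega_\alpha}$ be such a piecewise constant function. For each unordered pair $\alpha\ne\beta$, and for each $\alpha$, put
$$c_{\alpha\beta}=\int_{\Omega\cap\partial^*\Omega_\alpha\cap\partial^*\Omega_\beta}h(\nu),\qquad\lambda_\alpha=\int_{\Omega_\alpha}\lambda+\int_\Gamma\operatorname{tr}(\mathbf 1_{\Omega_\alpha})\,h(\nu_\Omega)\,\delta_{u_0}.$$
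By (2.2), $F(v)$ is the right-hand side of (3.1). The left-hand side is the energy of the partition equal to $i_\alpha$ on $\Omega_\alpha$. Hence $\inf(\mathcal P)\le F(v)$, and Proposition 3.2 concludes the proof. $\square$

## 4. Counterexamples

This section proves Theorem 2.3. All problems in it are pure Dirichlet problems.

### 4.1. Diffuse data and local exclusion of phases

Write $J(v;V)=\int_V\Psi(Dv)$ and $J(v)=J(v;\Omega)$. For a *diffuse datum* $\mu\in L^\infty(\partial\Omega;\Delta)$, set
$$F_\mu(v)=J(v)+\int_{\partial\Omega}\langle v,\mu\rangle .$$
Let $m(\mu)$ be the infimum of $F_\mu$ over partitions and $\widehat m(\mu)$ its infimum over $BV(\Omega;\Delta)$. A *$\mu$-minimizer* is a partition attaining $m(\mu)$. We say that $\mu$ *has a gap* if $\widehat m(\mu)<m(\mu)$.

The next three lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.1.** *Let $\Omega$ be $B$ or a planar annulus, and let $\mu_n\to\mu$ weakly\* in $L^\infty(\partial\Omega;\Delta)$.*

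- *(i) If partitions $u_n$ converge in $L^1$ to a partition $u$, then $F_\mu(u)\le\liminf F_{\mu_n}(u_n)$.*
- *(ii) Minimizers exist, $m(\mu_n)\to m(\mu)$, and any sequence of $\mu_n$-minimizers has a subsequence converging in $L^1$ to a $\mu$-minimizer.*
- *(iii) If a diffuse datum has a gap, so does some piecewise constant $u_0:\partial\Omega\to X$.*

To an edge $\{a,b\}$ we attach the two functions
$$\tau(i)=\tfrac12\big(d(i,a)-d(i,b)+d(a,b)\big),\qquad\ell(i)=\tfrac12\big(d(i,a)+d(i,b)-d(a,b)\big).$$
Then $0\le\tau\le d(a,b)$, and $\ell\ge0$ vanishes exactly on $\{a,b\}$. Since $\ell+\tau$ and $\ell-\tau$ are 1-Lipschitz,
$$|\tau(i)-\tau(j)|+|\ell(i)-\ell(j)|\le d(i,j),\quad\text{with equality if }j\in\{a,b\}.\tag{4.1}$$
If $d$ is modular, the median of $a,b,i$ is $a$ or $b$. In that case $\tau$ takes only the values $0$ and $d(a,b)$, and $\ell$ is the distance to $\{a,b\}$.

The next lemma is a boundary version of the infiltration lemmas of White [20] and Leonardi [17].

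**Lemma 4.2.** *There is $\varepsilon_0=\varepsilon_0(N,d)>0$ with the following property. Let $G$ be an edge, $u$ a $\mu$-minimizer in $B$, and $x_0\in\mathbb R^N$. Suppose that $\mu$ is carried by $G$ on $\partial B\cap B_\rho(x_0)$ and that*
$$|\{u\notin G\}\cap B_\rho(x_0)|\le\varepsilon_0\rho^N .$$
*Then $u\in G$ a.e. in $B\cap B_{\rho/2}(x_0)$.*

A *cap* is a set $C=\{x\in B:x\cdot e>c\}$ with $|e|=1$ and $0<c<1$. We denote its spherical face by $\Sigma$ and its flat face by $\Pi$.

**Lemma 4.3.** *Let $C$ be a cap.*

*(i) There is a function $\kappa>0$ on $C$, bounded away from zero on every smaller concentric cap, such that for all bounded $q\in BV(C)$,*
$$\int_\Pi|q|+\int_C\kappa|q|\le|Dq|(C)+\int_\Sigma|q| .\tag{4.2}$$

*(ii) Let $G$ be a single phase or, if $d$ is modular, an edge. If $\mu$ is carried by $G$ on $\Sigma$, then every $\mu$-minimizer takes its values in $G$ a.e. in $C$.*

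The last assertion of Theorem 2.3 follows from Lemma 4.3 (ii). By Lemma 4.1 (iii), it remains to find diffuse data with a gap.

### 4.2. Three phases

**Proposition 4.4.** *Let $X=\{1,2,3\}$ and $d(i,j)=r_i+r_j$ for $i\ne j$, with all $r_i>0$. For every $N\ge2$, some diffuse datum on $\partial B$ has a gap.*

The competitor below is a $GL_2$ honeycomb of Knutson and Tao [15] with multiplicity $\frac12$. Half-integral points of the simplex also produce the gap on graphs in [5].

*Proof.* Throughout, $(i,j,k)$ is a cyclic permutation of $(1,2,3)$. Choose $\xi_1,\xi_2,\xi_3\in\mathbb R^2\times\{0\}$ with $|\xi_i-\xi_j|=d(i,j)$. They form a nondegenerate triangle. Put
$$t_k(x)=(\xi_j-\xi_i)\cdot x,\qquad\text{so that}\qquad t_1+t_2+t_3=0 .$$
For $y\in\mathbb R^2\times\{0\}$, let $Y_y(x)$ be the index $l$ maximizing $\xi_l\cdot(x-y)$. Let $n_k\in\mathbb R^2\times\{0\}$ be the unit vector lying in the interface of $Y_0$ between $i$ and $j$. We write $x'$ for the projection of $x$ on $\mathbb R^2\times\{0\}$.

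*Step 1: the constant calibration.* Write $\xi_p=\sum_lp_l\xi_l$. The divergence theorem gives
$$F_\mu(v)=R(v)+\int_{\partial B}c_\mu(v(x),x),\tag{4.3}$$
where
$$R(v)=J(v)-\sum_l\int_B\xi_l\cdot Dv_l\ \ge0,\qquad c_\mu(p,x)=\langle p,\mu(x)\rangle+\xi_p\cdot x .$$
We record two facts.

- (A) If $\mu(x)=\delta_l$, then $l$ is the only minimum point of $c_\mu(\cdot,x)$, except for finitely many $x\in\partial B$. This is the Cauchy–Schwarz inequality.
- (B) A partition $u$ with $R(u)=0$ in which all three phases occur equals some $Y_y$.

To prove (B), note that $R(u)=0$ forces $\xi_{u^+}-\xi_{u^-}=d(u^+,u^-)\nu_u$ on $S_u$. Thus $D\xi_u$ is a symmetric nonnegative matrix measure, and $\xi_u$ is the gradient of a convex function on $B$. This function is the maximum of three affine functions with slopes $\xi_1,\xi_2,\xi_3$.

By (4.3), (A) and (B), the partition $Y_0$ is the only minimizer for its own trace.

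*Step 2: the competitor and the datum.* For small $\eta>0$ define the disjoint strips
$$A_k=\{x:\ \xi_k\cdot x<\min(\xi_i\cdot x,\ \xi_j\cdot x),\ \ |t_k(x)|<\eta\}.$$
Let $v_\eta=\frac12(\delta_i+\delta_j)$ on $A_k$, and $v_\eta=Y_0$ outside the strips. Every jump of $v_\eta$ has the form $\frac12(\delta_l-\delta_{l'})$ and occurs in the direction $\xi_l-\xi_{l'}$. Hence $R(v_\eta)=0$.

Define $\mu^0=Y_0$ outside the strips, and
$$\mu^0=\frac{\delta_i+\delta_j}2+\frac{t_k}{2d(i,j)}(\delta_j-\delta_i)\quad\text{on }A_k\cap\partial B .$$
On $A_k\cap\partial B$ a direct computation gives
$$c_{\mu^0}(i,x)=c_{\mu^0}(j,x),\qquad c_{\mu^0}(k,x)-c_{\mu^0}(i,x)=r_k+O(|x'|),\tag{4.4}$$
uniformly in $\eta$. Fix $\rho_0\in(0,1)$ so that the last difference is positive when $|x'|\le\rho_0$.

*Step 3: the $\mu^0$-minimizers.* By Lemma 4.1 (ii), all $\mu^0$-minimizers are uniformly $L^1$-close to $Y_0$ when $\eta$ is small.

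The points of $A_k\cap\partial B$ with $|x'|\ge\rho_0$ are within $O(\eta)$ of the compact set $\{x\in\partial B:t_k(x)=0,\ x\cdot n_k\ge\rho_0/2\}$. In a fixed neighbourhood of this set, neither $Y_0$ nor $\mu^0$ involves the phase $k$. By Lemma 4.2, for small $\eta$, no $\mu^0$-minimizer has trace $k$ on this part of $A_k\cap\partial B$.

Together with (A) and (4.4), this shows that every $\mu^0$-minimizer $u$ satisfies
$$c_{\mu^0}(u,x)\ge c_{\mu^0}(v_\eta,x)\quad\text{a.e. on }\partial B .$$
Hence $m(\mu^0)\ge F_{\mu^0}(v_\eta)$. If the inequality is strict, $\mu^0$ has a gap. We may therefore assume equality.

Then every $\mu^0$-minimizer $u$ has $R(u)=0$ and has trace $Y_0$ outside the strips. By (B), $u=Y_y$, and $y$ is as small as we wish if $\eta$ is small. Comparing the traces of $Y_y$ and $Y_0$ near $n_k$ gives $|t_k(y)|\le\eta$ for each $k$. Three numbers equal to $\pm\eta$ cannot add up to zero, so
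$$|t_k(y)|<\eta\quad\text{for at least one }k.\tag{4.5}$$

*Step 4: a perturbation.* For small $\eta$, the set
$$A_k'=\{x\in\partial B:\ |t_k(x)|<\eta,\ x\cdot n_k>\tfrac12\}$$
lies in $A_k$. It is invariant under the reflection which changes $t_k$ into $-t_k$. Let $\mu^1=\frac12(\delta_i+\delta_j)$ on $A_k'$ and $\mu^1=\mu^0$ elsewhere, and put $L=F_{\mu^1}-F_{\mu^0}$. Then $L(v_\eta)=0$. For small $y$, the symmetry gives
$$L(Y_y)=\sum_k\int_{A_k'}\frac{t_k}2\operatorname{sgn}\big(t_k-t_k(y)\big)=\sum_k\int_{A_k'\cap\{t_k>|t_k(y)|\}}t_k .$$
By (4.5), $L(u)>0$ for every $\mu^0$-minimizer $u$.

Suppose that no $\mu^\varepsilon=(1-\varepsilon)\mu^0+\varepsilon\mu^1$ with $0<\varepsilon<1$ has a gap. Then $\mu^\varepsilon$-minimizers $u_\varepsilon$ satisfy
$$F_{\mu^0}(u_\varepsilon)+\varepsilon L(u_\varepsilon)\le F_{\mu^\varepsilon}(v_\eta)=m(\mu^0).$$
It follows that $L(u_\varepsilon)\le0$, and then that $F_{\mu^1}(u_\varepsilon)\le m(\mu^0)$. By Lemma 4.1, a cluster point $u$ as $\varepsilon\to0$ is a $\mu^0$-minimizer with $F_{\mu^1}(u)\le m(\mu^0)$. Thus $L(u)\le0$, a contradiction. $\square$

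### 4.3. Non modular tensions

The following exclusion principle reduces every non modular metric to three phases. The choice of a triple of least perimeter is borrowed from Karzanov [13, 14].

**Proposition 4.5.** *Let $T=\{x_1,x_2,x_3\}\subset X$ have least perimeter among the triples without a median. For every datum $u_0:\partial B\to T$, problem $(\mathcal P)$ has a solution with values in $T$.*

*Proof.* Write $d(x_i,x_j)=r_i+r_j$. Each $r_i$ is positive, since otherwise $x_i$ would be a median. For $\{i,j,k\}=\{1,2,3\}$ and $y\in X$, set
$$g_k(y)=\tfrac12\big(d(y,x_i)+d(y,x_j)-d(x_i,x_j)\big)\ge0 .$$
For $z\in\mathbb R^3$, set $M(z)=\max_k(z_k-r_k)$.

*Step 1: $M(g(y))\ge0$ for all $y$.* Otherwise choose $y$ with $M(g(y))<0$ and with $\sum_kg_k(y)$ minimal. As $y$ is not a median of $T$, we may assume $g_3(y)>0$. The triple $y,x_1,x_2$ has perimeter
$$2(g_3(y)+r_1+r_2)<2(r_1+r_2+r_3),$$
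so it has a median $m$. We have $d(m,x_i)=d(y,x_i)-d(y,m)$ for $i=1,2$, and $d(m,x_3)\le d(y,x_3)+d(y,m)$. Hence $g_1(m)\le g_1(y)$, $g_2(m)\le g_2(y)$ and $g_3(m)=0$. This contradicts the choice of $y$.

*Step 2: a contraction.* Define
$$\varphi_k(z)=\min\{z_k-\tfrac12M(z),\ r_k\},\qquad f_k=\varphi_k\circ g .$$
If $M(z)\ge0$, then $\varphi_k(z)=r_k$ for each $k$ attaining the maximum in $M(z)$. So every $y$ has $f_k(y)=r_k$ for some $k$. Moreover $f_k(x_k)=r_k$, and $f_k(x_l)=0$ for $l\ne k$. We claim that
$$\sum_k|f_k(y)-f_k(y')|\le d(y,y').\tag{4.6}$$

The increments of the three distances $d(\cdot,x_i)$ lie in the cube $d(y,y')[-1,1]^3$. Hence $g(y')-g(y)$ lies in $d(y,y')$ times the convex hull of $\pm e_1,\pm e_2,\pm e_3,\pm(1,1,1)$. We can therefore travel from $g(y)$ to $g(y')$ with these velocities in time at most $d(y,y')$. Make the positive moves first. Every point of the path then dominates $g(y)$ or $g(y')$ coordinatewise, so $M\ge0$ along it.

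At almost every time, one of three situations occurs.

- The velocity is $\pm(1,1,1)$. Then one component of $\varphi$ is constant, and the other two have speed at most $\frac12$.
- The velocity is $\pm e_k$ and $k$ attains the maximum in $M$. Then $\varphi_k$ is constant, and the other two components have speed at most $\frac12$.
- The velocity is $\pm e_k$ and $k$ does not attain the maximum. Then only $\varphi_k$ varies, with speed at most $1$.

This proves (4.6).

*Step 3: thresholding and uncrossing.* Let $u$ solve $(\mathcal P)$. For $Z\subset B$ put
$$P_k(Z)=|D\mathbf 1_Z|(B)+\int_{\partial B}\big|\mathbf 1_Z-\mathbf 1_{\{u_0=x_k\}}\big| .$$
By (4.6) and the coarea formula, there are $\theta_k\in(0,r_k)$ such that the sets $Z_k=\{f_k(u)>\theta_k\}$ satisfy $\sum_kr_kP_k(Z_k)\le F(u)$. By Step 2 these sets cover $B$.

For $a,b,a',b'\in\{0,1\}$ one has
$$|(a-b)_+-(a'-b')_+|+|(b-a)_+-(b'-a')_+|\le|a-a'|+|b-b'| .$$
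Apply this across the interfaces, and on $\partial B$, where the sets $\{u_0=x_k\}$ are disjoint. For $i\ne j$ it gives
$$P_i(Z_i\setminus Z_j)+P_j(Z_j\setminus Z_i)\le P_i(Z_i)+P_j(Z_j).$$
So $Z_i\cap Z_j$ can be removed from one of the two sets without increasing its cost. After treating the three pairs we obtain a partition of $B$. The function equal to $x_k$ on the new $Z_k$ has energy $\sum_kr_kP_k(Z_k)\le F(u)$. $\square$

*Proof of Theorem 2.3 (i).* Proposition 4.4 and Lemma 4.1 (iii) give a piecewise constant $u_0:\partial B\to T$ with a gap for the phase space $T$. When $T$ is enlarged to $X$, the value of $(\mathcal P)$ is unchanged by Proposition 4.5. The value of $(\mathcal Q)$ does not increase, by the second formula in (2.1). $\square$

### 4.4. Non orientable tensions

Let $d$ be modular and not orientable. If $\{a,b\}$ and $\{b,c\}$ are distinct edges, then $d(a,c)=d(b,c)\pm d(a,b)$. The minus sign would put $a$ between $b$ and $c$, so the plus sign holds. Applying this to both diagonals of a 4-cycle shows that opposite edges have equal length. Thus every 4-cycle is isometric to the set of vertices of a rectangle with the $\ell^1$ distance.

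Call the ordered edges $(a,b)$ and $(a',b')$ *parallel* if $a,b,b',a'$ is a 4-cycle, and consider the equivalence relation this generates. If no class contained both orderings of an edge, choosing one class from each pair of opposite classes would orient the graph. Hence, as in [13], there is a *Möbius ladder*: a sequence of ordered edges $(a_j,b_j)$, $j\in\mathbb Z$, each parallel to the next, with
$$(a_{j+k},b_{j+k})=(b_j,a_j).\tag{4.7}$$
Replacing $k$ by $3k$, we may assume $k\ge3$.

Put $G_j=\{a_j,b_j\}$ and $Q_j=G_{j-1}\cup G_j$. Let $w$ be the common length of the edges $G_j$, and let $w_j=d(a_{j-1},a_j)$. On $Q_j$ we use the coordinates $\sigma=\mathbf 1_{\{b_{j-1},b_j\}}$ and $\psi=\mathbf 1_{G_j}$, extended linearly to probability vectors carried by $Q_j$. Then
$$d(i,i')=w\,|\sigma(i)-\sigma(i')|+w_j\,|\psi(i)-\psi(i')|\qquad(i,i'\in Q_j).\tag{4.8}$$
The coordinates $\sigma$ of $Q_j$ and $Q_{j+1}$ agree on $G_j$. Replacing $j$ by $j+k$ changes $\sigma$ into $1-\sigma$.

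Let $\vartheta$ be the polar angle of $(x_1,x_2)$, let $\alpha=2\pi/k$, and let $\Lambda_j$ be the open convex wedge $|\vartheta-j\alpha|<\alpha/2$.

*Proof of Theorem 2.3 (iii).* Let $\Omega=\{1<|x|<1+\varepsilon\}\subset\mathbb R^2$ and $\bar w=w_1+\dots+w_k$. Let $v=\frac12(\delta_{a_j}+\delta_{b_j})$ in $\Lambda_j$, and let $\mu$ be its trace. Then $J(v)\le\varepsilon\bar w$ and $\langle v,\mu\rangle=w/2$. In $\Lambda_j$ we have $\langle i,\mu\rangle=w/2+\ell(i)$, where $\ell$ is the distance to $G_j$.

If $\mu$ has no gap, a $\mu$-minimizer $u$ therefore satisfies
$$J(u)+\int_{\partial\Omega}\ell(u)\le\varepsilon\bar w .$$
Slicing along rays gives $\int_0^{2\pi}\ell(u)\,d\vartheta\le\varepsilon\bar w$ on almost every circle $|x|=t$ in $\Omega$. Slicing along circles shows that on one of these circles the $d$-variation of $u$ is at most $\bar w$.

For small $\varepsilon$, on this circle $u$ takes a value $i_j\in G_j$ on some arc in each $\Lambda_j$. Put $i_0=i_k$. By (4.7) and (4.8), $\sum_{j=1}^kd(i_{j-1},i_j)\ge\bar w+w$, a contradiction. $\square$

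The ball has no thin part which confines the phases to the ladder. We obtain this confinement only near a great circle, and the argument needs no information about the minimizers elsewhere.

*Proof of Theorem 2.3 (ii).* Let $\gamma\subset\partial B$ be the unit circle of the $(x_1,x_2)$-plane. For $1\le j\le k$, let $x^j\in\gamma$ be the point with angle $(j-\frac12)\alpha$.

*Step 1: the data.* Define $\bar u:\partial B\to X$ by
$$\bar u=a_j\quad\text{where }0<\vartheta<2\pi\text{ and }|\vartheta-j\alpha|<\alpha/2\qquad(0\le j\le k).$$
Thus $\bar u\in G_j$ on $\Lambda_j\cap\partial B$, and $\bar u$ switches from $b_0$ to $a_0$ in the middle of $\Lambda_0$.

For small $r>0$, call $\{x\in\partial B:\operatorname{dist}(x,\gamma)<r\}$ the *ribbon*. Let $s=\frac12(\delta_{a_j}+\delta_{b_j})$ on the part of the ribbon in $\Lambda_j$, and $s=\bar u$ off the ribbon. Set
$$\mathcal M=\{\mu\in L^\infty(\partial B;\Delta):\ \operatorname{supp}\mu(x)\subset\operatorname{supp}s(x)\ \text{a.e.}\}.$$
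This set is convex and weakly\* compact. By Lemma 4.3 (ii), for every $\mu\in\mathcal M$ and every $\mu$-minimizer $u$,
$$u\in G_j\quad\text{in each cap whose spherical face lies in }\Lambda_j.\tag{4.9}$$

*Step 2: the minimizers near $x^j$.* Fix $\rho>0$, independent of $r$, such that $B\cap B_{2\rho}(x^j)$ lies in a cap contained in the wedge $(j-1)\alpha<\vartheta<j\alpha$. The sets $U_j=B\cap B_\rho(x^j)$ have disjoint closures. We claim that, for small $r$:

> $(*)$ Every point of $B\cap\partial U_j$ has a neighbourhood in which all $\mu$-minimizers, for all $\mu\in\mathcal M$, take their values in one and the same edge of $Q_j$.

Near the two points of $\gamma\cap\partial B_\rho(x^j)$ this follows from (4.9), in neighbourhoods independent of $r$. The rest of $\overline B\cap\partial B_\rho(x^j)$ is a compact set $K$ disjoint from $\gamma$.

Since $N\ge3$, the area of the ribbon tends to zero with $r$. So the elements of $\mathcal M$ tend uniformly to $\bar u$ in $L^1$. By Lemma 4.3 (ii), every $\bar u$-minimizer takes its values in $\{a_{j-1},a_j\}$ on $B\cap B_{2\rho}(x^j)$. By Lemma 4.1 (ii), the volume of
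$$\{u\notin\{a_{j-1},a_j\}\}\cap B_{2\rho}(x^j)$$
therefore tends to zero with $r$, uniformly over all the minimizers considered. Lemma 4.2, applied to balls of a small fixed radius centred on $K$, proves $(*)$. We now fix such an $r$.

Next, let $\tau,\ell$ be attached to the edge $\{a_{j-1},a_j\}$, with $\tau(a_{j-1})=0$. For $0<\theta<w$, let $\pi_\theta(i)$ be the point of $Q_j$ with coordinates
$$\psi=\tau(i)/w_j,\qquad\sigma=\mathbf 1_{\{\ell(i)>\theta\}} .$$
The map $\pi_\theta$ fixes $Q_j$. By (4.1) and (4.8), the mean of $d(\pi_\theta i,\pi_\theta i')$ over $\theta$ is at most $d(i,i')$.

Replace a $\mu$-minimizer $u$ by $\pi_\theta(u)$ in $U_j$. By $(*)$ nothing changes near $B\cap\partial U_j$, and $\mu$ is carried by $Q_j$ on $\partial B\cap\partial U_j$. So for some $\theta$ the result is again a $\mu$-minimizer.

Let $\mathcal U$ be the set of partitions which are $\mu$-minimizers for some $\mu\in\mathcal M$ and take their values in $Q_j$ on each $U_j$. We have shown that
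$$m(\mu)=\min_{u\in\mathcal U}F_\mu(u)\qquad\text{for all }\mu\in\mathcal M.\tag{4.10}$$

*Step 3: the cost of the twist.* To each $e\in\gamma$ we attach an open set $V$ and a rectangle $Q$.

- If $e=x^j$, take $V=U_j$ and $Q=Q_j$.
- If $e\in\Lambda_j$, take for $V$ a cap centred at $e$ with closure in $\Lambda_j$, and $Q=Q_j$.

In both cases every $u\in\mathcal U$ takes its values in $Q$ on $V$, and the conclusion of $(*)$ holds on $B\cap\partial V$.

Write $C^t=\{x\in B:x\cdot e>t\}$, with faces $\Sigma^t$ and $\Pi^t$. Choose $c<c'<1$, depending on $e$, such that $\Sigma^c$ lies in the ribbon, $C^c\subset V$, and $C^c$ has positive distance from $B\cap\partial V$. Select finitely many of the caps $C^{c'}$, say $C_1,\dots,C_n$, whose open spherical faces cover $\gamma$.

Their union contains the circles $\{(\varrho\cos\vartheta,\varrho\sin\vartheta,z):\vartheta\in\mathbb R\}$ for all $(\varrho,z)$ in a nonempty open set $O\subset\mathbb R^{N-1}$. Let $u\in\mathcal U$. When $\vartheta$ is lifted to $\mathbb R$, the local functions $\sigma(u)$ agree on overlaps. By (4.7) they define a $\{0,1\}$-valued function which is changed into its complement by $\vartheta\mapsto\vartheta+2\pi$. It must therefore jump on almost every one of these circles. Slicing gives
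$$\sum_{l=1}^n|D\sigma(u)|(C_l)\ge|O|>0\qquad\text{for all }u\in\mathcal U.\tag{4.11}$$

*Step 4: minimax.* A *mixture* is a finitely supported probability measure on $\mathcal U$, with expectation denoted by $\mathbb E$. Put
$$\beta(v)=\max_{\mu\in\mathcal M}\int_{\partial B}\langle v-s,\mu\rangle=\int_{\partial B}\ \max_{b\in\operatorname{supp}s}\langle v-s,b\rangle .$$
Assume that no $\mu\in\mathcal M$ has a gap. The expression $\mathbb E\big[J(u)+\int_{\partial B}\langle u-s,\mu\rangle\big]$ is affine in the mixture. It is affine and weakly\* continuous in $\mu$. The minimax theorem [10] and (4.10) give
$$\begin{aligned}\inf_{\text{mixtures}}\big[\mathbb EJ(u)+\beta(\mathbb Eu)\big]&=\max_{\mu\in\mathcal M}\Big[m(\mu)-\int_{\partial B}\langle s,\mu\rangle\Big]\\&=\max_{\mu\in\mathcal M}\Big[\widehat m(\mu)-\int_{\partial B}\langle s,\mu\rangle\Big]\le\inf_{v\in BV(B;\Delta)}\big[J(v)+\beta(v)\big].\end{aligned}\tag{4.12}$$
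We shall contradict (4.12) by improving every mixture by a fixed amount.

*Step 5: improving a mixture.* Fix a mixture and let $v=\mathbb Eu$. By (4.11), one of the $n$ selected caps satisfies
$$\mathbb E|D\sigma(u)|(C^{c'})\ge c_0:=|O|/n .$$
Let $V$ and $Q=Q_j$ be attached to it, and put $q=\sigma(v)-\frac12$ in $V$.

For $c\le t\le c'$, let $\sigma_t=\frac12$ in $C^t$ and $\sigma_t=\sigma(v)$ in $V\setminus C^t$. In $V$, let $v_t$ be the product probability on $Q\simeq\{0,1\}^2$ whose two coordinates have means $\sigma_t$ and $\psi(v)$. Outside $V$, let $v_t=v$.

Near each point of $B\cap\partial V$, the vector $v$ is carried by one edge of $Q$, so it is the product of its marginals. Hence $v_t=v$ there, and by convexity
$$J(v_t;B\setminus V)\le\mathbb EJ(u;B\setminus V).$$

In $V$, the function $v_t$ is the average over $(\theta,\theta')\in(0,1)^2$ of the partitions with coordinates $\mathbf 1_{\{\sigma_t>\theta\}}$ and $\mathbf 1_{\{\psi(v)>\theta'\}}$. Convexity, (4.8) and the coarea formula give
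$$\begin{aligned}J(v_t;V)&\le w\,|D\sigma_t|(V)+w_j\,|D\psi(v)|(V)\\&\le\mathbb EJ(u;V)-w\,\mathbb E|D\sigma(u)|(C^t)+w\int_{\Pi^t}|q| ,\end{aligned}$$
where the trace on $\Pi^t$ is taken from $C^t$.

By (4.8), the integrand of $\beta$ on $\partial B\cap\partial V$ depends only on the two marginals. On $\Sigma^t$ it equals $w|\sigma(v)-\frac12|+w_j|\psi(v)-\psi(s)|$. Thus $\beta(v_t)=\beta(v)-w\int_{\Sigma^t}|q|$. The gain
$$\mathcal G(t)=\mathbb EJ(u)+\beta(v)-J(v_t)-\beta(v_t)$$
therefore satisfies
$$\mathcal G(t)\ge w\Big(\mathbb E|D\sigma(u)|(C^t)+\int_{\Sigma^t}|q|-\int_{\Pi^t}|q|\Big).\tag{4.13}$$

Let $c''=(c+c')/2$. If $\int_{\Pi^t}|q|\le c_0/2$ for some $t\in(c'',c')$, then (4.13) gives $\mathcal G(t)\ge wc_0/2$.

Otherwise $\int_{C^{c''}}|q|\ge(c'-c'')c_0/2$. Since $\mathbb E|D\sigma(u)|\ge|Dq|$, inequalities (4.13) and (4.2) for the cap $C^c$ give
$$\mathcal G(c)\ge w\int_{C^c}\kappa|q|\ge\frac{wc_0}2\,(c'-c'')\inf_{C^{c''}}\kappa .$$

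Only $n$ caps are involved. In both cases the gain is thus at least a positive constant independent of the mixture. This contradicts (4.12), so some $\mu\in\mathcal M$ has a gap. $\square$

## 5. Application to multiphase problems and calibrations

### 5.1. Examples

A triple of distinct phases has no median if all triangle inequalities are strict. Theorem 2.3 (i) therefore covers the usual assumption on surface tensions.

**Corollary 5.1.** *Suppose that $|X|\ge3$ and $d(i,j)<d(i,k)+d(k,j)$ for all distinct $i,j,k$. Then, for every $N\ge2$, some pure Dirichlet problem in $B$ has a gap. This holds in particular for three phases with equal tensions in the disc.*

The graph of a modular metric is connected and has no triangle. With three phases, exactness for all data thus holds only for three points on a line, which is the case treated in [4]. With four phases it holds exactly for paths, stars and $\ell^1$ rectangles.

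In general, orientable modular metrics include weighted trees, median graphs and covering graphs of finite modular lattices, and they are stable under $\ell^1$ products [12]. One example is the set of subspaces of a finite vector space, with
$$d(U,U')=\dim(U+U')-\dim(U\cap U').$$
For the plane over the field with two elements this is the graph metric of $K_{2,3}$, which does not embed in $\ell^1$. Its energy is not a positive combination of perimeters of unions of phases, and yet the relaxation is exact.

The graph metric of $K_{3,3}$, with parts $\{1,2,3\}$ and $\{1',2',3'\}$, is modular. It contains the Möbius ladder $(1,1'),(2',2),(3,3'),(1',1)$, so it has gaps.

### 5.2. Calibrations

Let $\mathcal K$ be the set of families $\xi=(\xi_i)_{i\in X}$ in $L^\infty(\Omega;\mathbb R^N)$ with $h^\circ(\xi_i-\xi_j)\le d(i,j)$ a.e. Define
$$F_*(\xi)=\inf_{v\in C^1(\overline\Omega;\Delta)}\Big\{\sum_i\int_\Omega\xi_i\cdot\nabla v_i+\int_\Gamma\langle v,u_0\rangle\,h(\nu_\Omega)+\int_\Omega\langle v,\lambda\rangle\Big\}.$$
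We call $\xi\in\mathcal K$ a *weak paired calibration* of a partition $u$ if $F_*(\xi)\ge F(u)$.

For a pure Dirichlet problem this includes the calibrations of [16]. Indeed, these are divergence free and satisfy $\int_{\partial\Omega}\xi_{u_0}\cdot\nu_\Omega=F(u)$. The expression in braces then equals
$$\int_{\partial\Omega}\sum_iv_i\big(\xi_i\cdot\nu_\Omega+d(i,u_0)\big)\ge F(u).$$
A weak calibration need not be divergence free.

**Corollary 5.2.** *If $d$ is orientable and modular, every solution of $(\mathcal P)$ has a weak paired calibration. For the data of Theorem 2.3, no solution of $(\mathcal P)$ has one.*

*Proof.* Adding a common field to all the $\xi_i$ changes nothing, so we may take one of them to be zero. Then $\mathcal K$ is convex and weakly\* compact. Proposition 3.2, (2.1) and the minimax theorem give $\max_{\mathcal K}F_*=\inf(\mathcal Q)$. Hence $u$ has a weak calibration exactly when $F(u)=\inf(\mathcal Q)$. Apply Theorems 2.2 and 2.3. $\square$

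## Appendix A. Proofs of the technical results

### A.1. Proof of Proposition 3.2

Extend $v\in BV(\Omega;\Delta)$ to $\mathbb R^N$ with $|Dv|(\partial\Omega)=0$, project the extension onto $\Delta$, and mollify. The resulting smooth functions converge strictly to $v$ in $\Omega$. Their energies converge to $F(v)$, by Reshetnyak's theorem, the strict continuity of the trace, and dominated convergence. This proves the first assertion.

Now move the values slightly towards the barycentre of $\Delta$ and interpolate on a fine triangulation. We may thus assume that $v$ is continuous and piecewise affine, with values in a compact subset of the relative interior of $\Delta$.

On each simplex $T$ meeting $\Omega$, choose a point $x_T$ and an optimal decomposition $\nabla v=\sum(\delta_i-\delta_j)\otimes z_{ij}$ in (2.1). For $\theta\in(0,1)$ define, on $T$,
$$v_{n,\theta}(x)=v(x_T)+\frac1n\sum_{i,j}\big\lfloor n\,z_{ij}\cdot(x-x_T)+\theta\big\rfloor\,(\delta_i-\delta_j).$$
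This function is constant on finitely many polyhedral cells, and $|v_{n,\theta}-v|\le C/n$. So it takes its values in $\Delta$ for large $n$. Its jumps across the faces of the triangulation cost $O(1/n)$, and its boundary and volume terms differ from those of $v$ by $O(1/n)$.

By subadditivity of $\Psi$ and the coarea formula,
$$\int_0^1\!\!\int_{\Omega\cap\operatorname{int}T}\Psi(Dv_{n,\theta})\,d\theta\le|\Omega\cap T|\sum_{i,j}d(i,j)\,h(z_{ij})=\int_{\Omega\cap T}\Psi(\nabla v).$$
Hence $F(v_{n,\theta})\le F(v)+O(1/n)$ for a suitable $\theta$. $\square$

### A.2. Proof of Lemma 4.1

(i) Let $\Omega=B$. Radial slicing and the triangle inequality give, for a.e. $t<1$,
$$F_{\mu_n}(u_n)\ge J(u_n;B_t)+t^{N-1}\int_{\partial B}\langle u_n(tx),\mu_n(x)\rangle .$$
Choose a subsequence which realizes the lower limit and along which $u_n(t\,\cdot)\to u(t\,\cdot)$ in $L^1(\partial B)$ for a.e. $t$. The first term is lower semicontinuous. The second converges, because it pairs a strongly convergent sequence with a weakly\* convergent one. Now let $t\to1$, so that $u(t\,\cdot)$ tends to the trace of $u$. In an annulus, slice in the same way near each boundary circle.

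(ii) Comparison with a constant partition bounds the minimal energies, which gives compactness in $L^1$. Moreover $F_{\mu_n}(v)\to F_\mu(v)$ for each fixed $v$. The assertions then follow from (i).

(iii) Cut $\partial\Omega$ into small pieces with negligible boundaries. Divide each piece in the same manner among the phases, in proportion to the mean of $\mu$ on it. This gives piecewise constant $X$-valued data $\mu_n$ converging weakly\* to $\mu$. If $F_\mu(v)<m(\mu)$, then by (ii) $F_{\mu_n}(v)<m(\mu_n)$ for large $n$. $\square$

### A.3. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $G=\{a,b\}$. Let $q=\ell(u)$ in $B$ and $q=0$ outside $B$. Put $\omega(t)=|\{q>0\}\cap B_t(x_0)|$.

For $t<\rho$ and $0<\theta<d(a,b)$, replace $u$ in $B\cap B_t(x_0)$ by $b$ where $\tau(u)>\theta$, and by $a$ elsewhere. This changes $u$ only on $\{q>0\}$. For a.e. $t$, the new jumps on $\partial B_t(x_0)$ cost at most $\operatorname{diam}(X)\,\omega'(t)$. By (4.1), the rest of the energy decreases, on average over $\theta$, by at least $|Dq|(B_t(x_0))$. Minimality therefore gives
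$$|Dq|(B_t(x_0))\le\operatorname{diam}(X)\,\omega'(t).$$

The positive values of $q$ lie in a fixed finite set. The Sobolev inequality for $q\mathbf 1_{B_t(x_0)}$ thus yields $\omega^{(N-1)/N}\le C\omega'$ a.e. in $(0,\rho)$, with $C=C(N,d)$. If $\omega(\rho/2)>0$, integration gives $\omega(\rho)>(\rho/(2NC))^N$. It suffices to take $\varepsilon_0=(2NC)^{-N}$. $\square$

*Proof of Lemma 4.3.* (i) The spheres containing the rim of $\Pi$ foliate $C$. Let $\zeta$ be their outward unit normal and $\kappa=\operatorname{div}\zeta$, which is $N-1$ divided by the radius of the leaf. Then $0<\kappa\le N-1$, and $\kappa$ is bounded away from zero on smaller concentric caps.

The field $\zeta$ is smooth on $\overline C$ away from the rim, and it equals $e$ on $\Pi$. The rim has codimension two, so it can be cut off in the Gauss–Green formula. We obtain
$$\int_C\kappa|q|+\int_C\zeta\cdot D|q|=\int_\Sigma|q|-\int_\Pi|q| ,$$
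and (4.2) follows.

(ii) Let $\pi:X\to G$ be the nearest point map and $\ell=\operatorname{dist}(\cdot,G)$. Then
$$d(\pi i,\pi j)+|\ell(i)-\ell(j)|\le d(i,j).$$
This is the triangle inequality for a single phase, and it is (4.1) for an edge of a modular metric.

Let $u$ be a $\mu$-minimizer, put $q=\ell(u)$, and replace $u$ by $\pi(u)$ in $C$. The energy in $C$ and on $\Sigma$ decreases by at least $|Dq|(C)+\int_\Sigma q$. The energy on $\Pi$ increases by at most $\int_\Pi q$. Minimality and (4.2) give $\int_C\kappa q\le0$, so $q=0$ in $C$. $\square$
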